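# Smoothed Analysis of the Squared Euclidean Maximum-k-Cut Problem in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etscheid and Röglin proved that the local search algorithm FLIP for the Maximum-Cut Problem with squared Euclidean distances makes at most $2^{O(d^2)}n^{O(d)}\sigma^{-9}$ steps in expectation if $n$ points in $[0,1]^d$ are perturbed by Gaussian noise of standard deviation $\sigma$. This bound concerns two classes and is polynomial only in constant dimension.

We prove that for every fixed number $k$ of classes and every $\alpha>0$, the smoothed number of steps is at most $(nd)^c\sigma^{-2-\alpha}$, where $c$ depends only on $k$ and $\alpha$. Hence local search for min-sum $k$-clustering has polynomial smoothed complexity in all dimensions and under all pivot rules. The result extends to symmetrized separable Bregman divergences with a strongly convex generator. The proof also gives a polynomial smoothed bound for Maximum-$k$-Cut on complete graphs with independent edge weights, which Bibak, Carlson, and Chandrasekaran left open for $k\ge4$.

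## 1 Introduction

A simple way to cluster data is to start from any partition and to reassign single points as long as this improves the objective. Such methods tend to stop quickly in experiments, although their worst-case running time is exponential. Smoothed analysis explains this gap by showing that a little random noise destroys the bad instances.

In the Maximum-$k$-Cut Problem, $n$ nodes with symmetric weights $w(u,v)$ are to be partitioned into $k$ classes so that the total weight between different classes is maximal. If the nodes are points $x_1,\dots,x_n\in\mathbb R^d$ and $w(u,v)=\|x_u-x_v\|^2$, this is equivalent to min-sum $k$-clustering. A step of the FLIP algorithm moves one node to another class and strictly increases the weight of the cut.

We use the model of Etscheid and Röglin [9]. An adversary chooses $n\ge2$ points in $[0,1]^d$, and an independent Gaussian with standard deviation $\sigma$ is added to every coordinate. By scaling we may assume $\sigma\le1$. Let $T$ be the largest number of steps that FLIP can make, over all initial partitions and all pivot rules. The *smoothed number of steps* is the largest value of $\mathbf E[T]$ that the adversary can achieve.

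**Theorem 1.** *For every $k\ge2$ and $\alpha>0$ there is a constant $c=c(k,\alpha)$ such that, in every dimension $d\ge1$, the smoothed number of steps of FLIP for Maximum-$k$-Cut with squared Euclidean distances is at most $(nd)^c\,\sigma^{-2-\alpha}$.*

The main theorem of [9] gives the bound $2^{O(d^2)}n^{O(d)}\sigma^{-9}$ for $k=2$. Theorem 1 allows any fixed number of classes, makes the degree independent of $d$, and lowers the exponent of $1/\sigma$. Most of the work is needed for the first of these improvements.

We prove Theorem 1 in a more general form, which addresses the extension to Bregman divergences suggested in [9]. Let $I\subseteq\mathbb R$ be an interval and let $\psi\colon I\to\mathbb R$ be continuously differentiable with $\psi'\ge1$. Put
$$\omega(z,z')=(z-z')(\psi(z)-\psi(z')),\qquad w(u,v)=\sum_{j=1}^d\omega(x_{u,j},x_{v,j}).\tag{1}$$
This is the symmetrized Bregman divergence of a separable function whose summands have derivative $\psi$. The choice $\psi(z)=z$ gives squared Euclidean distances, and $\psi=\ln$ on $(0,1]$ gives the symmetrized Kullback–Leibler divergence.

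**Theorem 2.** *Let the weights be given by (1), where the $nd$ coordinates are independent, take values in $I$, and have densities bounded by $\phi\ge1$. Let $R\ge1$ be such that, with probability at least $1-k^{-n}$, all numbers $|x_{u,j}|$ and $|\psi(x_{u,j})|$ are at most $R$. Then $\mathbf E[T]\le(ndR)^{c(k,\alpha)}\phi^{2+\alpha}$ for every $\alpha>0$.*

The combinatorial part of the proof uses no geometry, and it also yields the following result.

**Theorem 3.** *Let the edge weights of the complete graph be independent, with values in $[-1,1]$ and densities bounded by $\phi$. Then $\mathbf E[T]\le\phi\,n^{c(k)}$ for every $k\ge2$.*

### 1.1 Related Work

Smoothed analysis is due to Spielman and Teng [13]. Computing a locally optimal cut is PLS-complete [12]. Manthey, Morawietz, van Rhijn, and Sommer [11] showed that the problem stays PLS-hard for squared Euclidean distances, and that FLIP can need exponentially many steps on such instances.

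For perturbed points and $k=2$, the best published bound we know of is $2^{O(d)}\cdot\mathrm{poly}(n,1/\sigma)$; see Etscheid's thesis [8] and the account in [11]. We know of no earlier smoothed bound in this model for $k\ge3$.

More is known for independently perturbed edge weights. For $k=2$, Elsässer and Tscheuschner [7] treated graphs of logarithmic degree. Etscheid and Röglin [10] proved a quasi-polynomial bound for all graphs, which Chen et al. [5] improved to $\phi n^{O(\sqrt{\log n})}$. Angel, Bubeck, Peres, and Wei [1] proved a polynomial bound for complete graphs. Bibak, Carlson, and Chandrasekaran [3] improved this bound, obtained $O(\phi n^{99.1})$ for $k=3$ on complete graphs, and proved a quasi-polynomial bound for every fixed $k$. They left a polynomial bound for larger $k$ open. Boodaghians, Kulkarni, and Mehta [4] studied network coordination games with $k$ strategies. Their model perturbs every entry of every payoff matrix independently and therefore does not contain Maximum-$k$-Cut.

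We borrow several ideas. Adding up steps of one node to cancel the nodes that do not move comes from [10] and, for general $k$, from [3]. Minimal blocks with many repetitions, and the use of nodes that move only once to bound the rank, come from [1]. That the non-moving points act through few parameters is the key observation of [9], and approximations of such parameters appear in [1, 2, 9]. Section 6 uses Cauchy–Schwarz decoupling as in Costello, Tao, and Vu [6].

## 2 Outline of the Analysis

A sequence of steps is *$\varepsilon$-slow* if every step improves the cut by an amount in $(0,\varepsilon]$. A node is *active* if it moves during the sequence. We show that slow sequences of a suitable length $\Theta(d)$ are unlikely, and we distinguish two cases.

If many points are active, we round the $O(kd)$ parameters that describe the initial classes and take a union bound over the rounded values. Every $k+1$ active points impose a new condition of probability about $\sqrt\varepsilon$. With enough active points this outweighs the union bound (Section 7).

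If few points are active, they must move often. We then look for $r$ independent linear combinations of the improvements that can be specified with $O(r\log n)$ bits. The dimension is large enough to give a constant fraction of them a coordinate of their own, which makes it unlikely that all of them are small (Section 6).

Finding these combinations is the main difficulty. For $k=2$, a node that moves once changes the improvement of every other node, and this creates linear independence. For larger $k$, a move between classes 3 and 4 has no effect on a node that alternates between classes 1 and 2. We therefore use induction on the number of classes. If suitable combinations do not exist, the induction hypothesis forces the frequently moving nodes to use every class often, so they do notice the nodes that move once.

Ignoring a class makes some steps unusable, and these steps may be concentrated in the block that we would like to analyze. For this reason we do not select a single block. We contract minimal blocks one after the other and sum over all of them. Section 4 introduces the objects on which this contraction acts, and Section 5 contains the induction.

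## 3 Preliminaries and Notation

Let $V=\{1,\dots,n\}$, $[k]=\{1,\dots,k\}$, and $w(v,v)=0$. A configuration is a map $\tau\colon V\to[k]$. In a sequence $\tau_0,\dots,\tau_\ell$, step $t$ moves the node $v_t$ from class $a_t$ to class $b_t$. An improving sequence never repeats a configuration, so $T<k^n$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^k$. Define $r_t\in\mathbb Z^V$ by
$$r_t(v_t)=0,\qquad r_t(u)=\langle\mathbf e_{a_t}-\mathbf e_{b_t},\mathbf e_{\tau_{t-1}(u)}\rangle\quad(u\ne v_t).$$
For $y\in\mathbb R^V$ write $w_v(y)=\sum_uy(u)w(v,u)$. The improvement of step $t$ is $w_{v_t}(r_t)$.

The first lemma is standard (see [10]).

**Lemma 4.** *Let $\xi\in\mathbb R^m$ have independent entries with densities bounded by $\phi$, and let $y_1,\dots,y_q\in\mathbb Z^m$ be linearly independent. The probability that every $\langle y_i,\xi\rangle$ lies in a prescribed interval of length $\delta$ is at most $(\phi\delta)^q$.*

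*Proof.* Choose $q$ coordinates on which the $y_i$ form a nonsingular matrix, and condition on the other entries of $\xi$. The determinant is a nonzero integer, so the $q$ free entries are confined to a set of volume at most $\delta^q$. ∎

A *system of rank $r$* is a set of $r$ pairs $(v,y)$ with $v\in V$, $y\in\mathbb Z^V$, and $y(v)=0$, such that the vectors paired with the same node are linearly independent. It is *$\delta$-small* if $|w_v(y)|\le\delta$ for all its pairs.

**Lemma 5.** *For every system of rank $r$ and every $q\le\lceil r/4\rceil$, there are a partition $V=P\cup Q$ and $q$ pairs $(v,y)$ of the system with $v\in P$ such that, for each $v$, the restrictions of its chosen vectors to $Q$ are linearly independent.*

*Proof.* For each $v$, choose a set $Y_v\subseteq V\setminus\{v\}$ of coordinates on which the vectors of $v$ form a nonsingular square matrix. For a uniformly random partition, $\sum_{v\in P}|Y_v\cap Q|$ has expectation $r/4$. Fix a partition for which it is at least $\lceil r/4\rceil$. The vectors of $v$, restricted to $Q$, have rank at least $|Y_v\cap Q|$. ∎

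**Lemma 6.** *Let $z\in I$ be random with density bounded by $\phi$, and let $\zeta\ne\zeta'$ be fixed elements of $I$.*

*(a) The probability that $\omega(z,\zeta)$ lies in a prescribed interval of length $\delta$ is at most $2\phi\sqrt\delta$.*

*(b) The density of $\omega(z,\zeta)-\omega(z,\zeta')$ is bounded by $\phi/(2|\zeta-\zeta'|)$.*

*Proof.* The derivative $\psi(z)-\psi(\zeta)+(z-\zeta)\psi'(z)$ of $\omega(z,\zeta)$ has the sign of $z-\zeta$ and absolute value at least $2|z-\zeta|$. Hence, on either side of $\zeta$, the preimage of an interval of length $\delta$ has length at most $\sqrt\delta$. This proves (a). The function in (b) has derivative $\psi(\zeta')-\psi(\zeta)+(\zeta'-\zeta)\psi'(z)$, which has constant sign and absolute value at least $2|\zeta-\zeta'|$. ∎

## 4 Frames and Relations

In this section and the next, the weights are arbitrary and an improving sequence $\tau_0,\dots,\tau_\ell$ is fixed. A frame is a coarse record of part of this sequence in which only some classes are distinguished. Given $A\subseteq[k]$, the *state* of a node $u$ at time $t$ is $\tau_t(u)$ if this class belongs to $A$, and the symbol $*$ otherwise.

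**Definition 7.** A *frame* $F$ over $A$ consists of the following data.

- Times $0\le\theta_0<\dots<\theta_m\le\ell$. The $i$-th *cell* consists of the steps $\theta_{i-1}+1,\dots,\theta_i$. A node has a *hop* in this cell if its states at times $\theta_{i-1}$ and $\theta_i$ differ.
- For every hop a *route*, which is a simple directed path on $A\cup\{*\}$ from the first of these states to the second.
- A classification of the arcs of the routes as *live* or *dead*. A live arc $(a,b)$ has $a,b\in A$ and is labeled with a step of its cell in which its node moves from $a$ to $b$. Such a step is also called live. Nothing is required of a dead arc.

A route has at most $k$ arcs. A *subframe* is a run of consecutive cells together with their routes.

The *sample times* of $F$ are the times $\theta_i$ and, for every live step $t$, the times $t-1$ and $t$. The *variation* of a node is the number of times its state changes from one sample time to the next. We define $\mathrm{cost}(F)$ as the sum of all variations. The cost is additive over the cells, and it does not increase if live arcs are declared dead.

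A *relation* of $v$ in $F$ is a vector $\sum_t\lambda_tr_t$, where $t$ ranges over the live steps of $v$ and the real coefficients satisfy
$$\sum_t\lambda_t(\mathbf e_{a_t}-\mathbf e_{b_t})=0.\tag{2}$$
Let $\rho_v(F)$ be the dimension of the space of relations of $v$, and let $\mathrm{rank}(F)=\sum_v\rho_v(F)$. Our goal is a frame whose rank is at least a constant fraction of its cost.

Let $\mathrm{hops}(F)$ be the number of hops. The *excess* $\mathrm{ex}(F)$ is $\mathrm{hops}(F)$ minus the number of nodes that have a hop. Clearly $\mathrm{ex}(F)\le\mathrm{hops}(F)\le\mathrm{cost}(F)$, and passing to a subframe increases none of these quantities.

The routes of a node concatenate to its *walk*. The node is *cyclic* if its walk repeats a state. A cyclic node has at least two hops. For $S\subseteq V$ we use three counts:

- $\mathrm{arcs}_S(F)$ is the number of arcs in the walks of the nodes of $S$;
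- $\mathrm{dead}_S(F)$ is the number of these arcs that are dead;
- $\mathrm{cyc}_S(F)$ is the number of arcs, live or dead, in the walks of the cyclic nodes of $S$.

**Lemma 8.** *Every frame has the following properties.*

*(a) $\mathrm{arcs}_S\le\mathrm{cyc}_S+k|S|$ and $\mathrm{cyc}_S\le2k\cdot\mathrm{ex}$.*

*(b) If the walk of $v$ has a nonempty closed subwalk of live arcs, then $\rho_v\ge1$. In particular, $S$ contains at most $\mathrm{dead}_S+\mathrm{rank}$ cyclic nodes.*

*(c) If $v$ is cyclic and $\rho_v=0$, then $\mathrm{arcs}_{\{v\}}\le2k\cdot\mathrm{dead}_{\{v\}}$.*

*Proof.* (a) A node that is not cyclic has at most $k$ arcs. A node with $h\ge2$ hops has at most $kh\le2k(h-1)$ arcs.

(b) The sum $y$ of the vectors $r_t$ along the closed subwalk is a relation. Since $w_v(y)$ is a sum of positive improvements, $y\ne0$.

(c) By (b), the walk has a dead arc, and every run of consecutive live arcs has length at most $k-1$. ∎

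## 5 Finding a Frame of Large Rank

We will need several frames that have relations of different nodes. So fix a set $Z\subseteq V$ and call a frame *admissible* if no node of $Z$ has a live arc. The constructions in the induction below create no new live arcs and hence preserve admissibility. We study the consequences of the assumption
$$H(\eta):\qquad\mathrm{rank}(F)\le\eta\cdot\mathrm{cost}(F)\ \text{ for every admissible frame }F\text{ over every }A\subseteq[k].$$

**Proposition 9.** *There are positive integers $C_1,\dots,C_k$, depending only on $k$, with the following property. Let $j\in[k]$, let $B\ge2$ be an integer, and assume $H(B^{-3^j})$. Then every admissible frame $F$ over a set of $j$ classes and every $S\subseteq V$ satisfy*
$$\mathrm{cyc}_S(F)\le C_j\left(\mathrm{dead}_S(F)+\frac{\mathrm{cost}(F)}B\right).$$

We use induction on $j$. For $j=1$ all arcs are dead, and we take $C_1=1$. Until the proposition is proved, fix $j\ge2$, a set $A$ of $j$ classes, and $B$, and assume $H(B^{-3^j})$. All frames considered are admissible. They satisfy
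$$\mathrm{rank}(F)\le\mathrm{cost}(F)/B^9.\tag{3}$$
Since $B^{-3^j}=(B^3)^{-3^{j-1}}$, the induction hypothesis is available with $B^3$ in place of $B$. Put
$$M=B^2,\qquad D=13k(C_{j-1}+k).$$

Let $W$ be a frame over $A$ and let $a\in A$. A node is *$a$-cutting* in $W$ if it has exactly one hop, this hop starts or ends in state $a$, and its variation is at most $M$. To *cut $W$ at $a$* means to remove all cells that contain the hop of an $a$-cutting node. The maximal runs of remaining cells are subframes of $W$.

**Lemma 10.** *If cutting $W$ at $a$ leaves the subframes $W_1,W_2,\dots$, then for every $S\subseteq V$,*
$$\mathrm{cyc}_S(W)\le D\left(\sum_i\mathrm{cyc}_S(W_i)+\mathrm{dead}_S(W)+\frac{\mathrm{cost}(W)}{B^3}\right).$$

*Proof.* Quantities without an argument refer to $W$. We may assume that all nodes of $S$ are cyclic in $W$. Then $|S|\le\mathrm{dead}_S+\mathrm{cost}/B^3$ by Lemma 8(b) and (3). Let $E$ be the number of arcs of nodes of $S$ that are incident to $a$.

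We first show that $E$ is large. Construct a frame $W'$ over $A\setminus\{a\}$ with the same cells, so that the state $a$ becomes $*$. Keep every route that avoids $a$. Replace every other route by one dead arc if its end states still differ, and drop it otherwise. At most $E$ routes of nodes of $S$ are affected. Hence
$$\mathrm{arcs}_S(W')\ge\mathrm{cyc}_S-kE,\qquad\mathrm{dead}_S(W')\le\mathrm{dead}_S+E,\qquad\mathrm{cost}(W')\le\mathrm{cost}.$$
Lemma 8(a) and the induction hypothesis give $\mathrm{arcs}_S(W')\le C_{j-1}(\mathrm{dead}_S+E+\mathrm{cost}/B^3)+k|S|$. Therefore
$$\mathrm{cyc}_S\le(C_{j-1}+k)\left(E+\mathrm{dead}_S+\mathrm{cost}/B^3\right).\tag{4}$$

Next we show that the arcs incident to $a$ largely survive the cutting:
$$E\le\sum_i\mathrm{cyc}_S(W_i)+2k\cdot\mathrm{dead}_S+12kM^2\cdot\mathrm{rank}.\tag{5}$$
As $M^2\cdot\mathrm{rank}\le\mathrm{cost}/B^3$, the lemma follows from (4) and (5).

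By Lemma 8(c), the term $2k\cdot\mathrm{dead}_S$ accounts for all arcs of the nodes with $\rho_v=0$ and for the dead arcs of the other nodes. So fix $v\in S$ with $\rho_v\ge1$ and one of the at most $2k$ ordered pairs of classes that contain $a$. Let $t_1<\dots<t_m$ be the live steps of $v$ along this pair. They lie in different cells because routes are simple. Let $U$ be the set of $a$-cutting nodes. Since $v$ is cyclic, $v\notin U$.

Call an index $i<m$ *visible* if the relation $r_{t_{i+1}}-r_{t_i}$ has a nonzero entry in $U$. The matrix that has these relations as rows, restricted to the columns in $U$, has rank at most $\rho_v$. Each column has at most $M$ nonzero entries, because $r_{t_i}(u)$ is determined by the state of $u$ at the sample time $t_i-1$. Every nonzero row has a nonzero entry in some column of a fixed column basis. Thus at most $M\rho_v$ indices are visible.

Call $i<m$ *separated* if a removed cell lies between the cells of $t_i$ and $t_{i+1}$, these two included. Suppose that $i$ is separated by the hop of $u\in U$ and that $M<i<m-M$. The steps $t_{i-M},\dots,t_{i-1}$ lie in $M$ different cells before this hop. The node $u$ has positive variation in at most $M-1$ cells other than that of its hop. So at one of these steps $u$ is in the initial state of its hop. Likewise, at one of the steps $t_{i+2},\dots,t_{i+M+1}$ it is in the final state of its hop.

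Exactly one of these two states is $a$, so the two vectors $r_t$ differ at $u$. Hence some index in $[i-M,i+M]$ is visible. It follows that at most $2M+(2M+1)M\rho_v$ indices are separated.

The separated indices split $t_1,\dots,t_m$ into at most $(2M+1)(M\rho_v+1)\le6M^2\rho_v$ runs. A run with at least two steps lies in a single subframe left by the cutting, and $v$ is cyclic there because its walk uses the same ordered pair twice. So all but at most $6M^2\rho_v$ of the $m$ arcs are counted in $\sum_i\mathrm{cyc}_S(W_i)$. Summing over the pairs and over $v$ proves (5). ∎

A frame is *sparse* if each of its subframes $W'$ satisfies $\mathrm{ex}(W')\le\mathrm{hops}(W')/B$. If a sparse frame is cut at every class, few arcs of cyclic nodes remain.

**Lemma 11.** *Every sparse frame $W$ over $A$ and every $S\subseteq V$ satisfy*
$$\mathrm{cyc}_S(W)\le4kD^j\left(\mathrm{dead}_S(W)+\frac{\mathrm{ex}(W)}B+\frac{\mathrm{cost}(W)}{B^3}\right).$$

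*Proof.* Go through the classes $a\in A$, each time cutting all current subframes at $a$. Let $\mathcal W$ be the final family of subframes. Dead arcs and cost are additive over cells, so $j$ rounds of Lemma 10 give
$$\mathrm{cyc}_S(W)\le D^j\left(\sum_{W'\in\mathcal W}\mathrm{cyc}_S(W')+j\cdot\mathrm{dead}_S(W)+j\cdot\frac{\mathrm{cost}(W)}{B^3}\right).$$

Consider a node with exactly one hop in $W$ and variation at most $M$. One end of its hop is a class $a\in A$. If its cell is still present in the round for $a$, then the node is $a$-cutting in the current subframe, and the cell is removed. So this hop does not appear in $\mathcal W$.

The nodes with several hops have at most $2\,\mathrm{ex}(W)$ hops in total, and at most $\mathrm{cost}(W)/M$ nodes have variation above $M$. By Lemma 8(a) and sparsity,
$$\sum_{W'\in\mathcal W}\mathrm{cyc}_S(W')\le\frac{2k}B\sum_{W'\in\mathcal W}\mathrm{hops}(W')\le\frac{2k}B\left(2\,\mathrm{ex}(W)+\frac{\mathrm{cost}(W)}{B^2}\right).$$
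The claim follows because $j\le k$. ∎

We reduce an arbitrary frame $F$ over $A$ to sparse frames by the following *contraction*. While the current frame is not sparse, choose an inclusion-minimal subframe $G$ with $\mathrm{ex}(G)>\mathrm{hops}(G)/B$. We call $G$ a *group*. Merge its cells into one cell. For each node, erase closed subwalks from its walk in $G$ until a simple path or nothing remains. What remains is its route in the new cell, and the remaining arcs keep their labels. The result is again a frame.

A single cell has excess zero, so every group has at least two cells and the process terminates. By minimality, the frame $G^-$ obtained from $G$ by removing its last cell is sparse. None of the choices in the process has to depend on which arcs are live.

**Lemma 12.** *Let $\gamma=\mathrm{cost}(F)$. Then $\sum_G\mathrm{ex}(G)\le\gamma$, where the sum is over all groups. Moreover, one can declare at most $k\gamma/B$ arcs of $F$ dead so that the same contraction satisfies $\sum_G\mathrm{cost}(G)\le2B^2\gamma$.*

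*Proof.* Merging $G$ reduces the number of hops by at least $\mathrm{ex}(G)$. Hence $\sum_G\mathrm{ex}(G)\le\gamma$ and $\sum_G\mathrm{hops}(G)\le B\gamma$. Let the *age* of an arc of $F$ be the number of groups in which it occurs. The ages sum to at most $kB\gamma$. We declare all arcs of age above $B^2$ dead from the start. There are at most $k\gamma/B$ of them.

Consider the forest whose leaves are the cells of $F$ and whose inner vertices are the groups. The children of a group are the cells that it merges, where a merged cell is identified with the group that created it. The *frontier* of $G$ consists of its descendants at distance exactly $B^2$ and of the leaves below it at smaller distance. The frontier partitions the steps covered by $G$.

A live arc of $G$ has age at most $B^2$, so it comes from a leaf in the frontier. Hence every sample time of $G$ is an endpoint of a member of the frontier or a sample time of a leaf in the frontier. Inserting additional times can only increase variations. Therefore
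$$\mathrm{cost}(G)\le\sum_{\text{leaves }L\text{ in the frontier}}\mathrm{cost}(L)+\sum_{\text{groups }G'\text{ in the frontier}}\mathrm{hops}(G').$$
Here we used that a node with different states at the two ends of $G'$ has a hop in $G'$. A leaf lies in at most $B^2$ frontiers, and a group lies in at most one. Summation gives $\sum_G\mathrm{cost}(G)\le B^2\gamma+B\gamma$. ∎

*Proof (Proposition 9).* We may assume that all nodes of $S$ are cyclic in $F$. Let $\gamma=\mathrm{cost}(F)$ and $\Delta=\mathrm{dead}_S(F)+\gamma/B$. Lemma 8(b) and (3) give $|S|\le\Delta$. Declare arcs dead as in Lemma 12 and run the contraction. The nodes of $S$ now start with at most $k\Delta$ dead arcs. Each of their arcs either survives to the final frame or is erased in exactly one group.

The final frame is sparse, so its excess is at most $\gamma/B$. Thus at most $k(|S|+\gamma/B)\le2k\Delta$ arcs of nodes of $S$ survive.

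For a group $G$, let $S_G$ be the set of nodes of $S$ that are cyclic in $G$, and let $\delta_G$ be the number of their dead arcs that are erased when $G$ is merged. Then $\sum_G\delta_G\le k\Delta$. For $v\in S_G$, either the first erased subwalk contains a dead arc, or $\rho_v(G)\ge1$ by Lemma 8(b). By (3) and Lemma 12,
$$\sum_G|S_G|\le\sum_G\bigl(\delta_G+\mathrm{rank}(G)\bigr)\le k\Delta+2\gamma/B^7\le2k\Delta.$$
At most $k$ arcs of a node survive a merge, so
$$\sum_G\mathrm{dead}_{S_G}(G)\le\sum_G\bigl(\delta_G+k|S_G|\bigr)\le3k^2\Delta.$$

Among the nodes of $S$, only those in $S_G$ lose arcs when $G$ is merged. They lose at most $\mathrm{arcs}_{S_G}(G)\le\mathrm{cyc}_{S_G}(G^-)+2k|S_G|$ arcs. We apply Lemma 11 to every $G^-$ and sum using Lemma 12. The total number of erased arcs of nodes of $S$ is then at most
$$4kD^j\left(3k^2\Delta+\frac\gamma B+\frac{2B^2\gamma}{B^3}\right)+4k^2\Delta.$$
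Adding the surviving arcs gives $\mathrm{cyc}_S(F)\le20k^3D^j\Delta$. So we can take $C_j=20k^3D^j$, which does not depend on $B$. ∎

The next lemma is all that the probabilistic arguments need from this section.

**Lemma 13.** *There are a constant $\Lambda=\Lambda(k)$ and, for every $r$, a family $\mathcal Y_r$ of at most $n^{\Lambda r}$ systems of rank $r$, independent of the weights, with the following property. If there is an $\varepsilon$-slow sequence with $s$ active nodes and length $\ell>4k^{32}s$, then for some $r$ with $32\le r\le\ell$ some system in $\mathcal Y_r$ is $k\varepsilon$-small.*

*Proof.* Let $B=2k^{31}C_k$ and $\eta=B^{-3^k}$. We claim that $H(\eta)$ fails whenever $|Z|\le31$.

Take the frame over $[k]$ in which every step is a cell and the route of step $t$ is the single arc $(a_t,b_t)$, live if and only if $v_t\notin Z$. Its cost is $\ell$. Let $S$ be the set of active nodes outside $Z$, so that $\mathrm{dead}_S=0$. Since configurations do not repeat, any $k^{31}$ consecutive steps include a step of a node of $S$. Under $H(\eta)$, Lemma 8(a) and Proposition 9 would give
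$$\frac\ell{k^{31}}-1\le\mathrm{arcs}_S\le ks+\frac\ell{2k^{31}}.$$
This implies $\ell\le4k^{32}s$, a contradiction.

Now start with $Z=\emptyset$ and repeat the following 32 times: choose an admissible frame $F_i$ with $\mathrm{rank}(F_i)>\eta\cdot\mathrm{cost}(F_i)$, and add to $Z$ a node $v$ with $\rho_v(F_i)\ge1$. The added nodes are distinct. Let $L_v$ be the span of the relations of $v$ in $F_1,\dots,F_{32}$, and let $r=\sum_v\dim L_v$. Then $32\le r\le\ell$, and $\mathrm{cost}(F_i)\le r/\eta$ for every $i$.

The live steps of $v$ in $F_i$ form a multigraph on $[k]$. The solutions of (2) are spanned by the signed incidence vectors of the cycles of the underlying undirected multigraph. Such a cycle has at most $k$ edges. The corresponding *cycle relation* $y$ is therefore integral and satisfies $|w_v(y)|\le k\varepsilon$. Choosing by a fixed rule a basis of each $L_v$ among the cycle relations, we obtain a $k\varepsilon$-small system of rank $r$.

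It remains to count the systems that can arise. For each $F_i$, list the $\mathrm{cost}(F_i)$ state changes between consecutive sample times in chronological order, breaking ties arbitrarily. An entry records the node, its old and new state, and whether the change is a live step. A live step $t$ is the only change between the sample times $t-1$ and $t$. So the list determines $r_t(u)$ for every live step $t$ and every listed node $u$.

A node that is not listed has the same state at all sample times. By (2), its entry in every relation is zero. Hence the 32 lists determine the system, and there are at most $(2n(k+1)^2+1)^{32r/\eta}\le n^{\Lambda r}$ choices for them. ∎

## 6 Few Active Points

In this section and the next we work in the setting of Theorem 2. Let $N=ndR$, and let $\mathcal F$ be the event that some $|x_{u,j}|$ or $|\psi(x_{u,j})|$ exceeds $R$. Constants hidden in $O(1)$ depend only on $k$ and $\alpha$. Put
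$$\mu=\lceil2/\alpha\rceil,\qquad p=k(2d+1),\qquad s=2(k+1)(\mu+1)p,\qquad\ell=\begin{cases}4k^{32}s&\text{if }d\ge8,\\k^s&\text{if }d<8.\end{cases}$$
In both cases $\ell\le\kappa d$ for a constant $\kappa=\kappa(k,\alpha)\ge4$.

The weights (1) are not independent. We recover independence by resampling different coordinates of different points.

**Lemma 14.** *A fixed system of rank $r$ is $\delta$-small with probability at most $(16\phi^2\delta)^{q/4}$, where $q=\min\{\lceil r/4\rceil,d\}$.*

*Proof.* Take $P$, $Q$, and $q$ pairs from Lemma 5. Let $q_v$ be the number of chosen pairs with node $v$. Below, $v$ ranges over the nodes with $q_v\ge1$. Since $q\le d$, there are pairwise disjoint sets $J_v\subseteq\{1,\dots,d\}$ with $|J_v|=q_v$.

Replace every $x_{v,j}$ with $j\in J_v$ by an independent copy $x'_{v,j}$, and let $w'$ be the resulting weights. Let $\pi$ be the probability that we want to bound. Given the coordinates that are not replaced, $w$ and $w'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, the system is $\delta$-small for both with probability at least $\pi^2$. In that event,
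$$|w_v(y)-w'_v(y)|\le2\delta\quad\text{for all chosen pairs }(v,y).\tag{6}$$

Condition on the points of $P$ and on the copies. For $u\in Q$ let
$$\xi_{v,u}=w(v,u)-w'(v,u)=\sum_{j\in J_v}\bigl(\omega(x_{u,j},x_{v,j})-\omega(x_{u,j},x'_{v,j})\bigr).$$
These variables depend on disjoint sets of the remaining coordinates, so they are independent. By Lemma 6(b), the density of $\xi_{v,u}$ is at most $\phi/(2\Gamma_v)$, where $\Gamma_v=\max_{j\in J_v}|x_{v,j}-x'_{v,j}|$.

Condition (6) confines each sum $\sum_{u\in Q}y(u)\xi_{v,u}$ to a fixed interval of length $4\delta$. By Lemma 4, its conditional probability is at most $\prod_v\min\{1,2\phi\delta/\Gamma_v\}^{q_v}$.

The variables $\Gamma_v$ are independent, and $\Pr[\Gamma_v\le\sqrt\delta]\le(2\phi\sqrt\delta)^{q_v}$. Distinguishing whether $\Gamma_v\le\sqrt\delta$, we see that the factor for $v$ has expectation at most $2(2\phi\sqrt\delta)^{q_v}$. Hence $\pi^2\le(4\phi\sqrt\delta)^q$. ∎

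**Corollary 15.** *The probability that there is an $\varepsilon$-slow sequence of length $\ell$ with fewer than $s$ active nodes is at most $(N^{O(1)}\phi^2\varepsilon)^2$.*

*Proof.* For $d<8$ no such sequence exists, since it would repeat a configuration. Let $d\ge8$, so that Lemma 13 applies. For $32\le r\le\ell$, the number $q$ of Lemma 14 satisfies $q\ge8$ and $r\le\kappa q$. Put $\beta=16k\phi^2n^{4\Lambda\kappa}\varepsilon$. We may assume $\beta\le1$. The probability is at most
$$\sum_{r=32}^\ell n^{\Lambda r}(16k\phi^2\varepsilon)^{q/4}\le\sum_{r=32}^\ell\beta^{q/4}\le\ell\beta^2.\qquad∎$$

## 7 Many Active Points

Let $X_a$ be the set of points in class $a$ at time $0$. Applying $\psi$ coordinatewise, the total weight between a point $z$ and $X_a$ is
$$f_a(z)=|X_a|\langle z,\psi(z)\rangle-\Bigl\langle z,\sum_{x\in X_a}\psi(x)\Bigr\rangle-\Bigl\langle\psi(z),\sum_{x\in X_a}x\Bigr\rangle+\sum_{x\in X_a}\langle x,\psi(x)\rangle.$$
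Thus $f_1,\dots,f_k$ are determined by the class sizes and by $p=k(2d+1)$ real parameters. The improvement of step $t$ equals
$$f_{a_t}(x_{v_t})-f_{b_t}(x_{v_t})+\sum_{u\ne v_t}y_t(u)\,w(v_t,u),\tag{7}$$
where
$$y_t(u)=\langle\mathbf e_{a_t}-\mathbf e_{b_t},\ \mathbf e_{\tau_{t-1}(u)}-\mathbf e_{\tau_0(u)}\rangle.$$
The integers $y_t(u)$ depend only on the list of moves $(v_t,a_t,b_t)$, and $y_t(u)=0$ if $u$ has not moved before step $t$.

Order the active nodes by their first moves and divide them into consecutive *batches* of $k+1$ nodes, ignoring a remainder.

**Lemma 16.** *For every batch of an improving sequence there are a node $u$ of the batch and a step $t$, not later than the first move of the last node of the batch, such that $v_t\ne u$ and $y_t(u)\ne0$.*

*Proof.* Two nodes $u,u'$ of the batch start in the same class $a$. Let $u$ be the one that moves first, and let $t'$ be the first move of $u'$. Suppose that $y_t(u)=0$ for all $t\le t'$ with $v_t\ne u$. Then, up to and including step $t'$, no other node enters or leaves $a$ or the current class of $u$ while $u$ is outside $a$. As $u'$ leaves $a$ in step $t'$, the node $u$ has returned to $a$ by then.

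Consider the steps of $u$ from its first move to its first return. The improvement of each is the weight from $u$ to the class it leaves minus the weight from $u$ to the class it enters. Every intermediate class has the same other members when $u$ enters and when it leaves. The class $a$ has the same other members when $u$ leaves and when it returns. So these positive improvements sum to zero, a contradiction. ∎

**Lemma 17.** *The probability that $\mathcal F$ does not occur and there is an $\varepsilon$-slow sequence of length $\ell$ with at least $s$ active nodes is at most $(N^{O(1)}\phi^{2+\alpha}\varepsilon)^2$.*

*Proof.* We may assume $\varepsilon\le1$. Outside $\mathcal F$, each of the $p$ parameters has absolute value at most $ndR^2$. Round them to the nearest multiples of $\varepsilon$, and let $g_t$ be the expression (7) with the rounded parameters. Rounding changes each $f_a(x_v)$ by at most $(2dR+1)\varepsilon/2$. So an $\varepsilon$-slow sequence satisfies $|g_t|\le4dR\varepsilon$ for all $t$.

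We take a union bound over the list of moves, the initial class sizes, and the rounded parameters. There are at most
$$(nk^2)^\ell(n+1)^k(3ndR^2/\varepsilon)^p$$
choices, and only lists that satisfy the conclusion of Lemma 16 have to be considered. For a fixed choice, $g_t$ is a fixed function of the points that move in steps $1,\dots,t$.

There are at least $2(\mu+1)p$ batches. For the $i$-th batch take $u$ and $t$ from Lemma 16, and let $\mathcal E_i$ be the event $|g_t|\le4dR\varepsilon$. It depends only on the points of the first $i$ batches. If all coordinates except $x_{u,1}$ are fixed, then $g_t$ is a constant plus $y_t(u)\,\omega(x_{u,1},x_{v_t,1})$, where $|y_t(u)|\ge1$. By Lemma 6(a), the probability of $\mathcal E_i$ given the points of the earlier batches is at most $(32\phi^2dR\varepsilon)^{1/2}$.

The total probability is therefore at most
$$(nk^2)^\ell(n+1)^k\left(\frac{3ndR^2}\varepsilon\right)^p(32\phi^2dR\varepsilon)^{(\mu+1)p}\le\left(N^{O(1)}\phi^{2+2/\mu}\varepsilon\right)^{\mu p},$$
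where we used $\ell\le\kappa p$. The lemma follows because $2/\mu\le\alpha$, $\mu p\ge2$, and probabilities are at most $1$. ∎

## 8 Bounding the Expected Number of Steps

It remains to turn the bounds on slow sequences into bounds on $T$.

**Lemma 18.** *Let $\mathcal F$ be an event of probability at most $k^{-n}$ outside of which all cut weights lie in an interval of length $\Phi$. Suppose that for every $\varepsilon>0$, the probability that $\mathcal F$ does not occur and an $\varepsilon$-slow sequence of length $\ell$ exists is at most $(K\varepsilon)^2$. Then $\mathbf E[T]\le1+\ell(1+2K\Phi)$.*

*Proof.* Since $T<k^n$, the event $\mathcal F$ contributes at most $1$. Outside $\mathcal F$, an improving sequence of length $i\ell$ contains a $(\Phi/i)$-slow sequence of length $\ell$. Hence
$$\mathbf E[T]\le1+\ell+\ell\sum_{i\ge1}\min\{1,(K\Phi/i)^2\}\le1+\ell+2\ell K\Phi.\qquad∎$$

*Proof (Theorem 2).* Outside $\mathcal F$, every cut has weight between $0$ and $\Phi=4n^2dR^2$. By Corollary 15 and Lemma 17, Lemma 18 applies with $\ell\le\kappa d$ and $K=N^{O(1)}\phi^{2+\alpha}$. ∎

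*Proof (Theorem 1).* Apply Theorem 2 with $I=\mathbb R$, $\psi(z)=z$, $\phi=1/\sigma$, and $R=1+2knd$. Since $\sigma\le1$, some coordinate exceeds $R$ in absolute value with probability at most $2nd\,e^{-2(knd)^2}\le k^{-n}$. ∎

*Proof (Theorem 3).* Let $\ell=4k^{32}n+1$, so that Lemma 13 applies to every $\varepsilon$-slow sequence of length $\ell$. For a system of rank $r$, Lemma 5 gives $\lceil r/4\rceil$ forms $w_v(y)$. They are linearly independent as forms in the edge weights, because different nodes of $P$ have disjoint sets of edges to $Q$. By Lemma 4, the system is $k\varepsilon$-small with probability at most $(2k\phi\varepsilon)^{\lceil r/4\rceil}$.

Put $\beta=2k\phi n^{4\Lambda}\varepsilon$. If $\beta\le1$, an $\varepsilon$-slow sequence of length $\ell$ exists with probability at most $\sum_{r=32}^\ell\beta^{r/4}\le\ell\beta^2$. For $\beta>1$ the bound $\ell\beta^2$ is trivial. Lemma 18 with $\mathcal F=\emptyset$, $\Phi=n^2$, and $K=2k\phi n^{4\Lambda}\sqrt\ell$ completes the proof, since $\phi\ge1/2$. ∎

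## 9 Concluding Remarks

For every fixed $k$, FLIP has polynomial smoothed complexity for squared Euclidean distances in all dimensions and for complete graphs with independent weights. The degree that we obtain is large. For fixed $\alpha$, the recursion for $C_j$ gives an exponent of $2^{k^{O(k)}}$, which we have not tried to optimize. For $k\le3$ the bounds of [3] on complete graphs are much better than Theorem 3. Our analysis gives no polynomial bound if $k$ grows with $n$.

Proposition 9 holds for arbitrary weights, but the probabilistic part uses the form (1) in two ways. Lemma 14 needs the weight to be a sum over the coordinates, and Lemma 17 needs a class to be described by $O(d)$ parameters. Non-separable Bregman divergences lack the first property, and Euclidean distances without the square lack both. These cases would require further ideas.

## References

1. O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. In *Proc. of 49th STOC*, 2017. arXiv:1610.04807.
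2. D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *JACM*, 58(5):19, 2011.
3. A. Bibak, C. Carlson, and K. Chandrasekaran. Improving the smoothed complexity of FLIP for max cut problems. In *Proc. of 30th SODA*, 2019. arXiv:1807.05665.
4. S. Boodaghians, R. Kulkarni, and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. In *Proc. of 11th ITCS*, 2020. arXiv:1809.02280.
5. X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis, M. Yannakakis, and X. Zhang. Smoothed complexity of local Max-Cut and binary Max-CSP. In *Proc. of 52nd STOC*, 2020. arXiv:1911.10381.
6. K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135(2):395–413, 2006.
7. R. Elsässer and T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. In *Proc. of 38th ICALP*, pages 171–182, 2011.
8. M. Etscheid. *Beyond Worst-Case Analysis of Max-Cut and Local Search*. PhD thesis, University of Bonn, 2018.
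9. M. Etscheid and H. Röglin. Smoothed analysis of the squared Euclidean maximum-cut problem. In *Proc. of 23rd ESA*, 2015.
10. M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. In *Proc. of 25th SODA*, pages 882–889, 2014.
11. B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. In *Proc. of 35th ISAAC*, 2024. arXiv:2312.14916.
12. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SICOMP*, 20(1):56–87, 1991.
13. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*, 51(3):385–463, 2004.
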